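# The degree of ill-posedness can double in a convolution regression model with random design

Claude

*Autonomous unpublished manuscript*

**Abstract:** A compactly supported function, or one of its derivatives, is estimated from noisy point values of its convolution with a known integrable kernel on the real line. The modulus of the Fourier transform of the kernel is at least a multiple of $(1+|\omega|)^{-\delta}$, so that the degree of ill-posedness in white noise is at most $\delta$. We prove that in regression, with the best design, the worst-case degree is exactly $2\delta$. It is exactly $\delta+\delta/(2\kappa+1)$ under a large enough bound on the absolute moment of order $\kappa$ of the kernel. These rates concern the mean integrated squared error over Besov balls $B^s_{p,r}$ with $p\ge2$. The lower bounds assume Gaussian noise and cover sequential designs. We also find the worst-case rate for imposed designs with polynomial tails when $\kappa>0$. Even kernels suffer no loss if the design density is bounded from below near the support of the function. Finally, for kernels whose Fourier transform is $O(|\omega|^{-\delta})$, we characterize stable inversion of order $\delta$ from a bounded window.

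**AMS 2000 subject classifications:** 62G08, 62G20, 62K05.

**Keywords and phrases:** Nonparametric regression, Deconvolution, Minimax rates, Optimal design, Wavelets.

## 1. Introduction

Suppose that we observe $(Y_1,X_1),\dots,(Y_n,X_n)$, where
$$Y_v=(f\star g)(X_v)+\xi_v,\qquad v=1,\dots,n. \tag{1.1}$$
The unknown function $f$ vanishes outside $[a,b]$, and the known kernel $g:\mathbb R\to\mathbb R$ is integrable. The $X_v$ are i.i.d. with density $h$. The $\xi_v$ are i.i.d., centered and independent of the design, with variance at most $\sigma^2$. We wish to estimate the derivative $f^{(m)}$, $m\ge0$, which has smoothness $s$.

Write $\mathcal Fg(\omega)=\int g(x)e^{-i\omega x}dx$ and $\langle\omega\rangle=(1+\omega^2)^{1/2}$. The kernel is called ordinary smooth of order $\delta>0$ if $|\mathcal Fg(\omega)|\ge c_1\langle\omega\rangle^{-\delta}$. We say that the degree of ill-posedness is $\nu$ when the optimal mean integrated squared error (MISE) is of order
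$$\rho_n(\nu)=n^{-2s/(2s+2m+2\nu+1)}.$$

The rule $\nu=\delta$ is familiar from density deconvolution (Fan, 1991) and from white noise models (Donoho, 1995; Johnstone *et al.*, 2004). Up to logarithms, it also holds in periodic regression with a design density bounded away from zero and infinity (Benhaddou, 2026). Designs with zeros are studied by Pensky (2013).

On the real line, Birke *et al.* (2010) work with expanding grids. Hildebrandt *et al.* (2013) allow random designs. Their upper and lower variance bounds differ by a factor depending on the tails of $h$, and they note that the classical order is reached for the Laplace kernel. Alberti *et al.* (2025) optimize the sampling distribution for Bessel kernels under bounded noise.

Chesneau and Kachour (2014) state the rate $\rho_n(\delta)$ in (1.1) for every integrable ordinary smooth kernel with $\delta>1$. They assume $\inf_{\mathbb R}h>0$, which no probability density satisfies. If $g$ has compact support, the assumption can simply be restricted to the support of $f\star g$. Otherwise, it is not clear which designs give the rate $\rho_n(\delta)$, or whether any design does.

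We show that in general no design does, and we find the rates that hold instead. For ordinary smooth kernels of order $\delta$, under the assumptions of Section 3, the worst-case degrees are as follows.

| Kernels | Design | Degree $\nu$ |
|---|---|---|
| bounded $\mathbb L^1$ norm | best possible | $2\delta$ |
| bounded moment of order $\kappa$ | best possible | $\delta+\delta/(2\kappa+1)$ |
| bounded moment of order $\kappa>0$ | $h(x)\asymp\langle x\rangle^{-\beta}$ | $\delta+\beta\delta/(2\kappa)$ |
| even, bounded $\mathbb L^1$ norm | $h$ bounded from below near $[a,b]$ | $\delta$ |

The lower bounds use kernels with $|\mathcal Fg(\omega)|$ exactly proportional to $\langle\omega\rangle^{-\delta}$. In white noise on $\mathbb R$, kernels with the same modulus give equivalent experiments, since a unitary map carries one to the other. The whole loss is therefore caused by the phase of $\mathcal Fg$.

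The mechanism is the following. A suitable phase splits the part of $g$ at frequencies of order $N$ into $R$ separated echoes, each of mass $N^{-\delta}R^{-1/2}$. The total mass $N^{-\delta}R^{1/2}$ stays bounded until $R=N^{2\delta}$. An observation sees only a bounded number of echoes, wherever it is placed, so the information is divided by $R$. A design built from $|g|$ shows that nothing worse can happen.

Section 2 introduces the function classes and the estimator. The results are stated in Section 3 and proved in Section 4. Two lemmas of Fourier analysis are proved in the Appendix.

## 2. Preliminaries

We write $\|U\|_h^2=\int U^2h$, and $H^t$ for the Sobolev space of order $t$ on $\mathbb R$. We fix an integer $L$ larger than $2\delta$ and than the degree $\nu$ of the upper bound at hand.

### 2.1. Wavelet basis

Let $\phi_{j,k},\psi_{j,k}$, $j\ge\tau$, $k\in\Lambda_j$, be the scaling functions and wavelets on $[a,b]$ of Cohen *et al.* (1993), with integer regularity $Q>\max(s,m+L)$. We use the following properties.

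- $\mathrm{Card}(\Lambda_j)\le C2^j$, and the $\psi_{j,k}$ are orthogonal on $[a,b]$ to polynomials of degree less than $Q$.
- Each $\phi_{j,k}$ and $\psi_{j,k}$ extends to a $\mathcal C^Q$ function on $\mathbb R$, denoted in the same way. It is supported in an interval of length at most $C2^{-j}$, and its derivative of order $q\le Q$ is bounded by $C2^{j(q+1/2)}$.

### 2.2. Besov balls

A function on $[a,b]$ with scaling coefficients $c_{j,k}$ and wavelet coefficients $d_{j,k}$ lies in $B^s_{p,r}(M)$ if
$$\|(c_{\tau,k})_k\|_{\ell^p}+\Big\|\Big(2^{j(s+1/2-1/p)}\|(d_{j,k})_k\|_{\ell^p}\Big)_{j\ge\tau}\Big\|_{\ell^r}\le M.$$
We take $s>0$, $1\le r\le\infty$ and, except in Theorem 3.5(ii), $2\le p\le\infty$. Hölder's inequality then gives $\sum_kd_{j,k}^2\le C2^{-2js}$.

### 2.3. Wavelet estimation

Let $\mathcal U$ be the space of bounded measurable real functions vanishing outside $[a,b]$. For $N\ge1$, set
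$$\|u\|_{(N)}^2=\int|\mathcal Fu(\omega)|^2\langle\omega/N\rangle^{-2L}d\omega .$$
Let $D_N=D_N(g,h)\in(0,\infty]$ be the smallest constant such that
$$\|u\|_{(N)}^2\le D_N\|g\star u\|_h^2,\qquad u\in\mathcal U. \tag{2.1}$$

When $D_{2^j}<\infty$, let $q_{j,k}\in\mathbb L^2(h)$ be the solution of minimal norm of
$$\int q_{j,k}\,(g\star u)\,h=(-1)^m\int u\,\phi_{j,k}^{(m)},\qquad u\in\mathcal U. \tag{2.2}$$
The linear estimator is
$$\hat f_1^{(m)}=\sum_{k\in\Lambda_{j_0}}\hat c_{j_0,k}\phi_{j_0,k},\qquad \hat c_{j,k}=\frac1n\sum_{v=1}^nY_v\,q_{j,k}(X_v). \tag{2.3}$$
We do not divide by $\mathcal Fg$. Equation (2.2) is imposed only on $\mathcal U$, which lets $q_{j,k}$ avoid the regions where $h$ is small.

## 3. Rates of convergence

### 3.1. Assumptions

**(H1)** $f$ vanishes outside $[a,b]$, $|f|\le M$, $f\in H^m$ and $f^{(m)}\in B^s_{p,r}(M)$.

**(H2)** $|\mathcal Fg(\omega)|\ge c_1\langle\omega\rangle^{-\delta}$ for all $\omega\in\mathbb R$, where $c_1,\delta>0$.

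**(H3)** $\int\langle x\rangle^\kappa|g(x)|dx\le C_2$, where $\kappa\ge0$.

Let $\mathbb F$ be the class of functions satisfying (H1), and $\mathcal G_\kappa$ the class of kernels satisfying (H2) and (H3). For $\kappa=0$, (H3) only expresses integrability.

For $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$, define
$$\mathcal R_n(g,h)=\inf_{\hat f}\sup_{f\in\mathbb F}\mathbb E\int_a^b(\hat f-f^{(m)})^2 .$$
Let $\mathcal R_n^*(g)$ be the same quantity with the infimum also taken over all designs. Here the law of $X_v$ may depend on $n$, on $g$ and on the earlier observations, and $\xi_v$ is independent of $X_v$ and of the past. Thus $\mathcal R_n^*(g)\le\mathcal R_n(g,h)$. All our upper bounds hold for any centered noise with variance at most $\sigma^2$.

**Proposition 3.1.** *Suppose that (H1) holds, $\|g\|_1\le C_2$ and $D_{2^{j_0}}<\infty$. Then (2.2) has a solution for $j=j_0$, and*
$$\mathbb E\int_a^b(\hat f_1^{(m)}-f^{(m)})^2\le C\Big(\frac{2^{(2m+1)j_0}D_{2^{j_0}}}{n}+2^{-2j_0s}\Big). \tag{3.1}$$

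In particular, the MISE is at most $C\rho_n(\nu)$ if $D_N\le CN^{2\nu}$ for $N=2^{j_0}\asymp n^{1/(2s+2m+2\nu+1)}$.

### 3.2. When the design density is known

#### 3.2.1. The best design

Set
$$\nu_\kappa=\delta+\frac{\delta}{2\kappa+1},\qquad h_g(x)=\frac1Z\int_{a-1}^{b+1}\langle x-t\rangle^\kappa|g(x-t)|dt,$$
where $Z$ is the normalizing constant. Choose $N=2^{j_0}\asymp n^{1/(2s+2m+2\nu_\kappa+1)}$. Put $R=N^{2\delta/(2\kappa+1)}$ and $R'=R+\max(|a|,|b|)+1$. We use the design
$$h=h_g\quad\text{if }\kappa=0,\qquad h=\frac12h_g+\frac1{4R'}\mathbf 1_{[-R',R']}\quad\text{if }\kappa>0. \tag{3.2}$$

The following theorem is our main result.

**Theorem 3.1.** *Let $\delta>0$ and $\kappa\ge0$.*

*(i) With the design (3.2), the MISE of $\hat f_1^{(m)}$ is at most $C\rho_n(\nu_\kappa)$, uniformly in $f\in\mathbb F$ and $g\in\mathcal G_\kappa$.*

*(ii) If $C_2/c_1$ exceeds a constant depending only on $\delta$ and $\kappa$, then*
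$$\sup_{g\in\mathcal G_\kappa}\mathcal R_n^*(g)\asymp\rho_n(\nu_\kappa).$$
*For $\kappa=0$, this rate is $n^{-2s/(2s+2m+4\delta+1)}$.*

*(iii) There is a single real kernel $g$, with $\int\langle x\rangle^\kappa|g|<\infty$ and $|\mathcal Fg(\omega)|=\langle\omega\rangle^{-\delta}$ for all $\omega$, such that*
$$\mathcal R_n^*(g)\ge c\,\rho_n(\nu_\kappa)(\ln n)^{-4},\qquad n\ge3 .$$
*If $\delta>1$, the same lower bound holds for a probability density satisfying (H2) and (H3) with some constants $c_1$ and $C_2$.*

As $\kappa$ varies, $\nu_\kappa$ covers $(\delta,2\delta]$. Combined with Theorem 3.4 below, this shows that the kernels of modulus $\langle\omega\rangle^{-\delta}$ realize every degree in $[\delta,2\delta]$ under their best design, up to logarithms, and no other degree. For instance, a kernel with the same Fourier modulus as the Laplace density can have any degree between $2$ and $4$.

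#### 3.2.2. An imposed design

The loss is larger when $h$ cannot be matched to $g$.

**Theorem 3.2.** *Let $\delta>0$.*

*(i) Let $\kappa>0$, $\beta>1$, $h(x)\asymp\langle x\rangle^{-\beta}$ and $\nu=\delta+\beta\delta/(2\kappa)$. Then $D_N\le CN^{2\nu}$ for all $N\ge1$ and $g\in\mathcal G_\kappa$. If $C_2/c_1$ exceeds a constant depending only on $\delta$ and $\kappa$, then*
$$\sup_{g\in\mathcal G_\kappa}\mathcal R_n(g,h)\asymp\rho_n(\nu).$$

*(ii) For every probability density $h$, there is a real integrable $g$ with $|\mathcal Fg(\omega)|=\langle\omega\rangle^{-\delta}$ such that $n^\epsilon\mathcal R_n(g,h)\to\infty$ for every $\epsilon>0$.*

Hence no condition on a fixed density $h$ alone guarantees a polynomial rate for all integrable ordinary smooth kernels.

#### 3.2.3. Kernels with the classical rate

**Theorem 3.3.** *Let $g$ be integrable with $\mathrm{Re}\,\mathcal Fg(\omega)\ge c_1\langle\omega\rangle^{-\delta}$ for all $\omega$. Suppose that $h$ is bounded away from zero on $[a-\epsilon,b+\epsilon]$ for some $\epsilon>0$. Then $D_N\le CN^{2\delta}$ for all $N\ge1$, and $\mathcal R_n(g,h)\le C\rho_n(\delta)$.*

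If $g$ is even and satisfies (H2), then $\mathcal Fg$ is real and of constant sign, so the theorem applies to $g$ or to $-g$. The design need not cover the support of $f\star g$, and the tails of $g$ play no role.

Under (H2), the theorem also applies when $|\arg\mathcal Fg|\le\vartheta<\pi/2$. This threshold is sharp. For any $\vartheta>\pi/2$, the kernels of Theorems 3.1(iii) and 3.2(ii) can be chosen with $|\arg\mathcal Fg|\le\vartheta$.

For a general phase, the appropriate condition is obtained by integrating $\mathcal Fg$ before taking its modulus.

**(H4)** There are $c,T>0$ such that
$$\sup_{|t|\le T}\Big|\int_\omega^{\omega+t}\mathcal Fg(y)dy\Big|\ge c\langle\omega\rangle^{-\delta},\qquad\omega\in\mathbb R .$$

**Theorem 3.4.** *Let $\delta>0$, and let $g$ be integrable with $|\mathcal Fg(\omega)|\le C\langle\omega\rangle^{-\delta}$. Assumption (H2) is not required. The following are equivalent.*

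*(i) (H4) holds.*

*(ii) There are $R,C>0$ such that*
$$\int|\mathcal Fu(\omega)|^2\langle\omega\rangle^{-2\delta}d\omega\le C\int_{-R}^R(g\star u)^2,\qquad u\in\mathcal U. \tag{3.3}$$

*(iii) There are a design density and a constant $C$ such that, under Gaussian noise and for all $\omega$ and $n$, $\mathcal Ff(\omega)$ can be estimated with mean squared error at most $C\langle\omega\rangle^{2\delta}/n$ uniformly over $\mathbb F$.*

*In that case, $\mathcal R_n^*(g)\asymp\mathcal R_n(g,h)\asymp\rho_n(\delta)$ for every $h$ bounded away from zero on $[-R,R]$.*

Assumption (H4) holds for gamma densities, for the boxcar and for its convolution powers. It allows $\mathcal Fg$ to vanish. In density deconvolution, zeros with a prescribed structure are treated by Delaigle and Meister (2011) and Belomestny and Goldenshluger (2021).

### 3.3. When the design density is unknown

Fix $s_0>1/2$, and let $\mathcal H$ be the Hilbert space of real functions in $H^{s_0}$ vanishing outside $[a,b]$. For $\ell=(-1)^m\phi_{j,k}^{(m)}$ or $\ell=(-1)^m\psi_{j,k}^{(m)}$, let $\hat\mu\in\mathbb R^n$ minimize the strictly convex quadratic function
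$$J(\mu)=\sum_{v=1}^n\mu_v^2+\sup_{\|u\|_{\mathcal H}\le1}\Big(\sum_{v=1}^n\mu_v(g\star u)(X_v)-\int u\ell\Big)^2 .$$
We estimate the corresponding coefficient of $f^{(m)}$ by $\sum_v\hat\mu_vY_v$, which does not involve $h$. Weights of this kind, and their analysis by comparison with a Riesz representer, appear in Hirshberg and Wager (2021). Let $\hat f_2^{(m)}$ be (2.3) with these coefficient estimates.

For an adaptive version, we combine medians (Nemirovsky and Yudin, 1983) with thresholding (Donoho *et al.*, 1995). Let $n_0$ be the least odd integer above $32\ln n$. Compute each coefficient estimate on $n_0$ disjoint groups of $\lfloor n/n_0\rfloor$ observations, and take the median. Keep the median if its modulus lies in $[2\lambda_j,n]$, where
$$\lambda_j=\lambda2^{j(m+\nu)}\sqrt{\ln n/n},$$
and replace it by zero otherwise. Doing so for the $\phi_{\tau,k}$ and for the $\psi_{j,k}$ with $2^j\le n$ defines $\hat f_3^{(m)}$.

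**Theorem 3.5.** *Suppose that (H1) holds, $\|g\|_1\le C_2$ and $\|f\|_{\mathcal H}\le M'$. When $m\ge1$, the last condition follows from (H1), with $s_0=1$ and a suitable $M'$.*

*(i) For every $h$, the estimator $\hat f_2^{(m)}$ satisfies (3.1).*

*(ii) Suppose that $D_N\le C_3N^{2\nu}$ for all $N\ge1$, and that $\lambda$ is large enough in terms of $\sigma,M',C_2,C_3$. If $p\ge2$, or if $1\le p<2$ and $s>(2m+2\nu+1)/p$, then for large $n$,*
$$\mathbb E\int_a^b(\hat f_3^{(m)}-f^{(m)})^2\le C\Big(\frac{\ln n}n\Big)^{2s/(2s+2m+2\nu+1)} .$$

Part (ii) applies in the settings of Theorem 3.1 with $\kappa=0$ and of Theorems 3.2(i), 3.3 and 3.4.

**Conclusion.** Ordinary smoothness of order $\delta$ guarantees the degree $2\delta$ in (1.1) for a suitable design, and no smaller degree. Theorems 3.1 and 3.2 are worst-case results and do not give the rate of each individual kernel. Similarly, (H4) is shown to be necessary for properties (ii) and (iii) of Theorem 3.4, but only sufficient for the classical MISE rate.

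## 4. Proofs

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $N$ or the summation indices. We often use Peetre's inequality $\langle x+y\rangle^t\le2^{|t|/2}\langle x\rangle^t\langle y\rangle^{|t|}$, and
$$\langle\omega\rangle\le N\langle\omega/N\rangle,\qquad N\ge1. \tag{4.1}$$

Let $\eta$ be a smooth even probability density supported in $[-1/2,1/2]$. For $\alpha>0$, let $\mathcal B_\alpha$ be the Bessel kernel, defined by $\mathcal F\mathcal B_\alpha=\langle\omega\rangle^{-\alpha}$. It is positive and integrable, decays exponentially, and is bounded if $\alpha>1$ (Stein, 1970, Chapter V). The functions $w_{\alpha,N}$ and $\theta_R$ are those of Lemmas A.1 and A.2. For $u\in\mathcal U$, we write $U=g\star u$.

**Proof of Proposition 3.1.** Let $N=2^{j_0}$ and $\ell=(-1)^m\phi_{j_0,k}^{(m)}$. The derivative bounds of Subsection 2.1 give $\int|\mathcal F\ell|^2\langle\omega/N\rangle^{2L}d\omega\le CN^{2m}$. By the Parseval identity, the Cauchy–Schwarz inequality and (2.1),
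$$\Big|\int u\ell\Big|\le CN^mD_N^{1/2}\|g\star u\|_h,\qquad u\in\mathcal U .$$
So $g\star u\mapsto\int u\ell$ is a well-defined bounded linear form on a subspace of $\mathbb L^2(h)$. The Riesz theorem provides a solution of (2.2) with
$$\|q_{j_0,k}\|_h^2\le CN^{2m}D_N. \tag{4.2}$$

Integrating by parts, $\mathbb E\hat c_{j_0,k}=\int f\ell=\int_a^bf^{(m)}\phi_{j_0,k}$. Since $|f\star g|\le MC_2$, the variance of $\hat c_{j_0,k}$ is at most $(M^2C_2^2+\sigma^2)\|q_{j_0,k}\|_h^2/n$. It remains to sum over $k$ and to add the squared bias, which is at most $C2^{-2j_0s}$. $\square$

**Proof of Theorem 3.1(i).** Let $u\in\mathcal U$, $w=w_{2\delta,N}$ and $z=w\star u$. The function $z$ vanishes outside $[a-1,b+1]$. Define $W\ge0$ by
$$W^2=\frac1{2\pi}\int|\mathcal FU|^2\mathcal Fw=\int U\,(w\star U)=\int U\,(g\star z).$$
By (H2) and (4.1), $\mathcal Fw\le CN^{2\delta}|\mathcal Fg|^2$. Moreover $\mathcal Fw\le C$ and $L\ge2\delta$. Therefore
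$$\|w\star U\|_2\le CW,\qquad\|u\|_{(N)}\le C\|z\|_2\le CN^\delta W. \tag{4.3}$$

Suppose that $\kappa>0$, and split the integral defining $W^2$ at $|x|=R'$. By (3.2) and (4.3), the inner part is at most
$$\|U\|_{\mathbb L^2[-R',R']}\|w\star U\|_2\le C\sqrt R\,\|U\|_hW .$$
In the outer part, $|x-t|>R$ whenever $z(t)\neq0$. By the Cauchy–Schwarz inequality, this part is at most
$$
\begin{aligned}
R^{-\kappa}\int\!\!\int_{a-1}^{b+1}|U(x)|\,|z(t)|\,\langle x-t\rangle^\kappa|g(x-t)|\,dt\,dx
&\le R^{-\kappa}\big(Z\|U\|_{h_g}^2\big)^{1/2}\big(C_2\|z\|_2^2\big)^{1/2}\\
&\le CR^{-\kappa}N^\delta\|U\|_hW,
\end{aligned}
$$
because $Z\le(b-a+2)C_2$ and $h_g\le2h$. When $\kappa=0$, the last computation applies to the whole integral, and no splitting is needed.

Since $R^{-\kappa}N^\delta=\sqrt R$, we obtain $W\le C\sqrt R\|U\|_h$ in both cases. By (4.3), $D_N\le CN^{2\delta}R=CN^{2\nu_\kappa}$. For $\kappa=0$ the design does not depend on $N$, so this holds for all $N\ge1$. Proposition 3.1 ends the proof. $\square$

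**A lower bound for arbitrary designs.** Let $\zeta$ be a Meyer wavelet (Meyer, 1992). It is a real Schwartz function with orthonormal integer translates, and $\mathcal F\zeta$ is supported in $\{2\le|\omega|\le9\}$. Put $\zeta_k(x)=\sqrt N\zeta(Nx-k)$. Let $\mathcal K$ be the set of integers $k$ such that $k/N$ lies in the middle third of $[a,b]$. With $G_N=g\star N\zeta(N\cdot)$, define
$$\Gamma_N(x)=\sum_{k\in\mathcal K}(g\star\zeta_k)(x)^2=\frac1N\sum_{k\in\mathcal K}G_N(x-k/N)^2. \tag{4.4}$$

**Lemma 4.1.** *Let the noise be $\mathcal N(0,\sigma^2)$, $\nu>0$ and $\|g\|_1\le C_2$. There are $c,N_0>0$, depending on $g$ only through $C_2$, with the following property. Let $C_*\ge1$, $N\ge N_0$ and $N^{2s+2m+2\nu+1}\ge C_*n$. If a design, possibly sequential, satisfies*
$$\mathbb E_f\,\Gamma_N(X_v)\le C_*N^{1-2\nu}\qquad\text{for all }v\text{ and all }f\in\mathbb F,$$
*then every estimator has maximal MISE over $\mathbb F$ at least $cN^{-2s}$.*

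**Proof.** Let $\varphi\ge0$ be smooth, supported in $(a,b)$ and equal to $1$ on the middle half of $[a,b]$. For $\varepsilon\in\{-1,1\}^{\mathcal K}$, set
$$f_\varepsilon=\gamma\,\varphi\sum_{k\in\mathcal K}\varepsilon_k\zeta_k,\qquad\gamma=c_0N^{-s-m-1/2}.$$
For each $q$, we have $\|f_\varepsilon^{(q)}\|_\infty\le C_qc_0N^{q-s-m}$. By the vanishing moments, the wavelet coefficients of $f_\varepsilon^{(m)}$ are at most $Cc_0N^{-s}2^{-j/2}\min(1,(N/2^j)^Q)$. Since $0<s<Q$, every $f_\varepsilon$ lies in $\mathbb F$ when $c_0$ is small.

As $\zeta$ is a Schwartz function, for every $A$ and $k\in\mathcal K$,
$$\|(1-\varphi)\zeta_k\|_\infty+\|((1-\varphi)\zeta_k)^{(m)}\|_2\le C_AN^{-A}. \tag{4.5}$$
The $\zeta_k$ are orthonormal with spectrum in $\{|\omega|\ge2N\}$. So (4.5) gives, for large $N$,
$$\|f_\varepsilon^{(m)}-f_{\varepsilon'}^{(m)}\|_2^2\ge\gamma^2N^{2m}\,\mathrm{Card}\{k:\varepsilon_k\ne\varepsilon_k'\}. \tag{4.6}$$

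Let $P_\varepsilon$ be the law of the data under $f_\varepsilon$, and let $\varepsilon^k$ be $\varepsilon$ with its $k$-th sign changed. The design rule does not depend on $\varepsilon$. The chain rule for the Kullback–Leibler divergence and (4.5) with $A\ge\nu$ therefore yield
$$\sum_{k\in\mathcal K}\mathrm{KL}(P_\varepsilon,P_{\varepsilon^k})=\frac{2\gamma^2}{\sigma^2}\sum_{v=1}^n\mathbb E_\varepsilon\sum_{k\in\mathcal K}(g\star(\varphi\zeta_k))(X_v)^2\le C\gamma^2nC_*N^{1-2\nu}\le Cc_0^2N .$$

Now $\mathrm{Card}(\mathcal K)\asymp N$. By the Pinsker and Jensen inequalities, the average over $k$ and $\varepsilon$ of the total variation distance between $P_\varepsilon$ and $P_{\varepsilon^k}$ is at most $1/2$ when $c_0$ is small. As in Assouad's lemma (Tsybakov, 2009), every estimator of $\varepsilon$ then makes on average at least $\mathrm{Card}(\mathcal K)/4$ sign errors.

Apply this to the $\hat\varepsilon$ for which $f_{\hat\varepsilon}^{(m)}$ is closest to a given estimator of $f^{(m)}$. By (4.6) and the triangle inequality, the maximal MISE is at least $c\gamma^2N^{2m+1}=cc_0^2N^{-2s}$. $\square$

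**Kernels with prescribed modulus.** Fix $\vartheta\in(\pi/2,\pi)$. There is a smooth, odd, $2\pi$-periodic real function $\Psi$ such that
$$|\Psi|\le\vartheta,\qquad\int_{-\pi}^\pi e^{i\Psi(y)}dy=0 .$$
Indeed, take a smooth odd periodic $\Psi_0$ with $|\Psi_0|\le1$, and $|\Psi_0|=1$ outside a set of small measure. Then $\int_{-\pi}^{\pi}\cos(t\Psi_0)$ is positive at $t=0$ and negative at $t=\vartheta$, so it vanishes for some $t$ in between. The sine integral vanishes by oddness.

Write $e^{it\Psi(y)}=\sum_{l\in\mathbb Z}E_l(t)e^{ily}$ for $t\in[0,1]$. The $E_l$ and their derivatives decay faster than any power of $l$. Moreover $E_l(0)=\mathbf 1_{\{l=0\}}$ and $E_0(1)=0$.

Let $\chi:\mathbb R\to[0,1]$ be smooth and even, supported in $\{1\le|\omega|\le10\}$ and equal to $1$ on $\{2\le|\omega|\le9\}$. Take a set $\mathcal J\subseteq\{16^j:j\ge1\}$ and, for each $N\in\mathcal J$, a smooth odd real function $y_N$. We consider
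$$\mathcal Fg(\omega)=\langle\omega\rangle^{-\delta}\exp\Big(i\sum_{N\in\mathcal J}\chi(\omega/N)\Psi(y_N(\omega))\Big). \tag{4.7}$$
The summands are odd and have disjoint supports. Hence $g$ is real, $|\mathcal Fg|=\langle\omega\rangle^{-\delta}$ and $|\arg\mathcal Fg|\le\vartheta$.

Define $\alpha_{N,l}$ by $\mathcal F\alpha_{N,l}(\omega)=\langle\omega\rangle^{-\delta}\big(E_l(\chi(\omega/N))-E_l(0)\big)$. Then (4.7) reads
$$g=g_0+\sum_{N\in\mathcal J}S_N,\qquad g_0=\mathcal B_\delta+\sum_{N\in\mathcal J}\alpha_{N,0},\qquad\mathcal FS_N=\sum_{l\ne0}e^{ily_N}\mathcal F\alpha_{N,l}.$$
In each application we check that the series converges in $\mathbb L^1$.

Fix an integer $A>\kappa+2$. The function $\mathcal F\alpha_{N,l}$ is supported in $\{N\le|\omega|\le10N\}$, and its derivative of order $q\le A$ is bounded by $C\langle l\rangle^{-A-2}N^{-\delta-q}$. Therefore
$$|\alpha_{N,l}(x)|\le C\langle l\rangle^{-A-2}N^{1-\delta}\langle Nx\rangle^{-A}. \tag{4.8}$$
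It follows that $\int\langle x\rangle^\kappa|g_0|\le C$ uniformly in $\mathcal J$, and that $|g_0(x)|\le C\langle x\rangle^{-A}$ if $\delta>1$.

Since $E_0(1)=0$, we have $\mathcal Fg=\mathcal FS_N$ on $\{2N\le|\omega|\le9N\}$. Thus
$$G_N=S_N\star N\zeta(N\cdot),\qquad N\in\mathcal J. \tag{4.9}$$
We will combine this with the inequality
$$\int N'\langle N't\rangle^{-A}\,N\langle N(x-t)\rangle^{-A}dt\le CN\langle Nx\rangle^{-A},\qquad N'\ge N. \tag{4.10}$$
It is clear for $N|x|\le1$, and follows otherwise by splitting the integral at $|t|=|x|/2$.

**Proof of Theorem 3.1(ii) and (iii).** Take $y_N=\theta_{R_N}$ with $R_N\ge1$. In the notation of Lemma A.2,
$$S_N(x)=\sum_{l\ne0}\sum_{k\in\mathbb Z}e_{l,k}\,\alpha_{N,l}(x-k).$$
That lemma and (4.8) give
$$|S_N(x)|\le CN^{1-\delta}R_N^{-1/2}\sum_{k\in\mathbb Z}\langle k/R_N\rangle^{-A}\langle N(x-k)\rangle^{-A}. \tag{4.11}$$
Consequently,
$$\int\langle x\rangle^\kappa|S_N(x)|dx\le CN^{-\delta}R_N^{\kappa+1/2}. \tag{4.12}$$

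By (4.9), (4.10) and (4.11),
$$|G_N(x)|\le CN^{1-\delta}R_N^{-1/2}\sum_{k\in\mathbb Z}\langle N(x-k)\rangle^{-A}\le CN^{1-\delta}R_N^{-1/2}\langle N\,\mathrm{dist}(x,\mathbb Z)\rangle^{-2}. \tag{4.13}$$
The points $x-k/N$, $k\in\mathcal K$, are $1/N$ apart and lie in an interval of length at most $b-a$. So (4.4) gives
$$\sup_{x\in\mathbb R}\Gamma_N(x)\le CN^{1-2\delta}/R_N. \tag{4.14}$$
This bound is uniform in $x$, and therefore applies to every design.

*Proof of (ii).* Take $\mathcal J=\{N\}$ and $R_N=N^{2\delta/(2\kappa+1)}$. By (4.12), $\int\langle x\rangle^\kappa|g|$ is bounded independently of $N$. Hence $c_1g\in\mathcal G_\kappa$ when $C_2/c_1$ is large enough. For this kernel, (4.14) reads $\Gamma_N\le C_*N^{1-2\nu_\kappa}$ with a constant $C_*$. Let $N$ be the least power of $16$ allowed by Lemma 4.1. Then $\mathcal R_n^*(c_1g)\ge c\rho_n(\nu_\kappa)$. The matching upper bound is part (i).

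*Proof of (iii), first assertion.* Take $\mathcal J=\{16^j:j\ge j_1\}$ and
$$R_N=(N^\delta/j^2)^{2/(2\kappa+1)}\qquad\text{for }N=16^j.$$
We choose $j_1$ so that $R_N$ is nondecreasing and at least $1$. The right side of (4.12) is $Cj^{-2}$, which is summable. By (4.14), $\Gamma_N\le Cj^4N^{1-2\nu_\kappa}$. Apply Lemma 4.1 with $C_*=Cj^4$ and the least admissible $N\in\mathcal J$. This $N$ satisfies $N^{2s+2m+2\nu_\kappa+1}\le Cn(\ln n)^4$, and the assertion follows.

*Proof of (iii), second assertion.* Let $\delta>1$, and keep the kernel $g$ just constructed. Choose a nonzero real $\varsigma$ whose Fourier transform is smooth, even, nonnegative and supported in $[-1/2,1/2]$. Put $\varpi=\langle\cdot\rangle^{-A}\star\varsigma^2$. Then $\varpi(x)\asymp\langle x\rangle^{-A}$. Since $\mathcal F\langle\cdot\rangle^{-A}=2\pi\mathcal B_A$, the function $\mathcal F\varpi$ is nonnegative and supported in $[-1,1]$. Define
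$$P_N(x)=N^{1-\delta}R_N^{-1/2}\sum_{k\in\mathbb Z}\langle k/R_N\rangle^{-A}\varpi(N(x-k)),\qquad g^+=g+C_0\Big(\varpi+\sum_{N\in\mathcal J}P_N\Big).$$
By (4.11) and the bound on $g_0$, we have $g^+\ge0$ for large $C_0$. The $P_N$ satisfy (4.12), so $\int\langle x\rangle^\kappa g^+<\infty$.

Poisson summation gives $\sum_k\langle k/R_N\rangle^{-A}e^{-ik\omega}\ge0$. Hence $\mathcal Fg^+-\mathcal Fg\ge0$. As $|\arg\mathcal Fg|\le\vartheta$, we get $|\mathcal Fg^+|\ge\langle\omega\rangle^{-\delta}\sin\vartheta$, which is (H2).

It remains to check (4.13) for $g^+$. The spectra of $\varpi$ and of the $P_{N'}$ with $N'\le N$ lie in $[-N,N]$, so these terms do not contribute to $G_N$. By (4.10), the terms with $N'>N$ contribute at most
$$CN\sum_{N'>N}(N')^{-\delta}R_{N'}^{-1/2}\sum_{k\in\mathbb Z}\langle N(x-k)\rangle^{-A}.$$
The sum over $N'\in\mathcal J$ is at most $CN^{-\delta}R_N^{-1/2}$. So (4.13) and (4.14) still hold, and the density $g^+/\int g^+$ has the required properties. $\square$

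**Proof of Theorem 3.2.** *Upper bound in (i).* Let $u\in\mathcal U$ and $z=w_{L,N}\star u$, so that $\|z\|_2\asymp\|u\|_{(N)}$. Let $R\ge1$ and $R'=R+\max(|a|,|b|)+1$. On $[-R',R']$, we write $g\star z=w_{L,N}\star U$. Outside this interval, $g\star z=(g\mathbf 1_{\{|\cdot|>R\}})\star z$. Young's inequality gives
$$\|g\star z\|_2\le CR^{\beta/2}\|U\|_h+CR^{-\kappa}\|u\|_{(N)}. \tag{4.15}$$

Let $K\ge2$. For $|\omega|\le KN$ we use (H2), and for $|\omega|>KN$ we use $\langle\omega/N\rangle\ge K\langle\omega/(KN)\rangle/\sqrt2$. This yields
$$\|u\|_{(N)}\le C(KN)^\delta\|g\star z\|_2+CK^{-L}\|u\|_{(KN)},$$
with $C$ independent of $K$. Insert (4.15) with $R=C'(KN)^{\delta/\kappa}$. For large $C'$, the term in $\|u\|_{(N)}$ is absorbed by the left side, and
$$\|u\|_{(N)}\le C(KN)^\nu\|U\|_h+CK^{-L}\|u\|_{(KN)} .$$

The quantity $S=\sup_{N\ge1}N^{-\nu}\|u\|_{(N)}$ is finite because $u\in\mathbb L^2$. It satisfies $S\le CK^\nu\|U\|_h+CK^{\nu-L}S$. Since $L>\nu$, a large fixed $K$ gives $S\le C\|U\|_h$, that is, $D_N\le CN^{2\nu}$. Proposition 3.1 now applies.

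*Lower bounds.* Use (4.7) with $y_N(\omega)=R_N\omega$, where $R_N\ge1$. Then $S_N(x)=\sum_{l\ne0}\alpha_{N,l}(x+lR_N)$, and (4.8) gives
$$\int\langle x\rangle^\kappa|S_N(x)|dx\le CN^{-\delta}R_N^\kappa. \tag{4.16}$$
By (4.8)–(4.10) and the Cauchy–Schwarz inequality,
$$G_N(x)^2\le CN^{2-2\delta}\sum_{l\ne0}l^{-2}\langle N(x+lR_N)\rangle^{-2A}.$$
For $k\in\mathcal K$, we have $\langle Nx-k\rangle\ge\langle x-k/N\rangle\ge c\langle x\rangle$. So $\sum_{k\in\mathcal K}\langle Nx-k\rangle^{-2A}\le C\langle x\rangle^{-A}$, and
$$\int\Gamma_Nh\le CN^{1-2\delta}\sum_{l\ne0}l^{-2}\int\langle x+lR_N\rangle^{-A}h(x)dx. \tag{4.17}$$

For (i), take $\mathcal J=\{N\}$ and $R_N=N^{\delta/\kappa}$. By (4.16), $c_1g\in\mathcal G_\kappa$ when $C_2/c_1$ is large enough. The kernel does not depend on $A$, so we may take $A>\beta+1$ in (4.17). By Peetre's inequality, its right side is then at most $CN^{1-2\delta}R_N^{-\beta}=CN^{1-2\nu}$. Lemma 4.1, with the least admissible power of $16$, gives the lower bound.

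For (ii), take $\kappa=0$ and $\mathcal J=\{16^j:j\ge1\}$. By (4.16), $g$ is integrable for any choice of the $R_N$. By dominated convergence, the right side of (4.17) tends to zero as $R_N\to\infty$. Choose $R_N$ so that it is at most $N^{-j}$ for $N=16^j$. Lemma 4.1 then gives $\mathcal R_n(g,h)\ge c_\nu\rho_n(\nu)$ for every $\nu>0$, which proves (ii). $\square$

**Proof of Theorem 3.3.** We may assume $\epsilon\le1$. Let $w=w_{\delta,1/\epsilon}$ and $z=w\star u$. Then $z$ vanishes outside $[a-\epsilon,b+\epsilon]$, and $\mathcal Fw\asymp\langle\omega\rangle^{-\delta}$. Therefore
$$c\|z\|_2^2\le\frac1{2\pi}\int(\mathrm{Re}\,\mathcal Fg)\,\mathcal Fw\,|\mathcal Fu|^2=\int Uz\le C\|U\|_h\|z\|_2 .$$
It follows that $\int|\mathcal Fu|^2\langle\omega\rangle^{-2\delta}d\omega\le C\|U\|_h^2$. By (4.1), $D_N\le CN^{2\delta}$, and Proposition 3.1 applies. $\square$

**Proof of Theorem 3.4.** We study weak limits of translates of the symbol, as in the method of limit operators (Rabinovich *et al.*, 2004). Set
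$$V_\omega(y)=\langle\omega\rangle^\delta\mathcal Fg(\omega+y),\qquad T_\omega z=\mathcal F^{-1}(V_\omega\mathcal Fz).$$
By Peetre's inequality, $|V_\omega(y)|\le C\langle y\rangle^\delta$ uniformly in $\omega$.

*(i) implies (ii).* We first show that, for each $K>0$, there is $R_0$ such that
$$\|z\|_2^2\le R_0\|T_\omega z\|_{\mathbb L^2[-R_0,R_0]}^2+K^{-1}\|z\|_{H^{\delta+1}}^2 \tag{4.18}$$
for all $\omega$ and all complex $z\in H^{\delta+1}$ supported in $[a-1,b+1]$.

If not, there are $\omega_l$ and $z_l$ with $\|z_l\|_2=1$, $\|z_l\|_{H^{\delta+1}}^2\le K$ and $\|T_{\omega_l}z_l\|_{\mathbb L^2[-l,l]}\to0$. By the Rellich theorem, a subsequence of $z_l$ converges in $H^\delta$ to a compactly supported $z\ne0$. Along a further subsequence, $V_{\omega_l}\langle\cdot\rangle^{-\delta}$ converges weakly-$*$ in $\mathbb L^\infty$ to some $V\langle\cdot\rangle^{-\delta}$.

Then $V_{\omega_l}\mathcal Fz_l$ converges weakly in $\mathbb L^2$ to $V\mathcal Fz$. Since $T_{\omega_l}z_l\to0$ locally in $\mathbb L^2$, we get $V\mathcal Fz=0$. But $\mathcal Fz$ is a nonzero entire function, so $V=0$ almost everywhere. The functions $t\mapsto\int_0^tV_{\omega_l}$ therefore tend to zero pointwise. They are uniformly Lipschitz on $[-T,T]$, so the convergence is uniform there. This contradicts (H4) and proves (4.18).

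Given $u\in\mathcal U$, apply (4.18) to
$$z_\omega=\langle\omega\rangle^{-\delta}(e^{-i\omega\cdot}u)\star\eta,\qquad\text{for which}\qquad T_\omega z_\omega=(e^{-i\omega\cdot}U)\star\eta .$$
We have $\mathcal Fz_\omega(y)=\langle\omega\rangle^{-\delta}\mathcal Fu(\omega+y)\mathcal F\eta(y)$. Fubini's theorem and Peetre's inequality give
$$\int\|z_\omega\|_2^2d\omega\asymp\int\|z_\omega\|_{H^{\delta+1}}^2d\omega\asymp\int|\mathcal Fu|^2\langle\omega\rangle^{-2\delta}d\omega .$$
The Parseval identity in $\omega$ gives
$$\int|T_\omega z_\omega(x)|^2d\omega=2\pi\int U(t)^2\eta(x-t)^2dt.$$
Integrate (4.18) in $\omega$, with $K$ large enough to absorb the last term. This gives (3.3) with $R=R_0+1$.

*(ii) implies (iii).* Let $h$ be uniform on $[-R,R]$. Let $\varphi_1$ be smooth, compactly supported and equal to $1$ on $[a,b]$. Since $\|\varphi_1e^{-i\omega\cdot}\|_{H^\delta}\le C\langle\omega\rangle^\delta$, (3.3) gives $|\mathcal Fu(\omega)|\le C\langle\omega\rangle^\delta\|U\|_h$. Apply the argument of Proposition 3.1 to the real and imaginary parts. It yields an unbiased estimator with variance at most $C\langle\omega\rangle^{2\delta}/n$.

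*(iii) implies (i).* Let $h$ be the density in (iii), and suppose that (H4) fails. There are then $\omega_l$ with $\sup_{|t|\le l}|\int_0^tV_{\omega_l}|\le1/l$. Hence $V_{\omega_l}\langle\cdot\rangle^{-\delta}\to0$ weakly-$*$. With $\varphi$ as in the proof of Lemma 4.1, the functions $T_{\omega_l}\varphi$ are uniformly bounded and tend to zero pointwise.

Let $u_l(x)=\varphi(x)\cos(\omega_lx)$. We have $|g\star u_l|\le\langle\omega_l\rangle^{-\delta}|T_{\omega_l}\varphi|$. By dominated convergence, $\|g\star u_l\|_h\le\epsilon_l\langle\omega_l\rangle^{-\delta}$ for some positive $\epsilon_l\to0$. On the other hand,
$$\mathrm{Re}\,\mathcal Fu_l(\omega_l)=\int\varphi(x)\cos^2(\omega_lx)dx\ge c.$$

For fixed $l$ and large $n$, the function $f=\sigma n^{-1/2}\epsilon_l^{-1}\langle\omega_l\rangle^\delta u_l$ lies in $\mathbb F$. The divergence between the laws of the data under $f$ and under $0$ is at most $1/2$. The two-point method then bounds the maximal mean squared error for $\mathcal Ff(\omega_l)$ from below by $c\langle\omega_l\rangle^{2\delta}/(n\epsilon_l^2)$. This contradicts (iii) for large $l$.

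*The rate.* If $h$ is bounded away from zero on $[-R,R]$, then (3.3) and (4.1) give $D_N\le CN^{2\delta}$. Proposition 3.1 gives the upper bound. For the lower bound, Bessel's inequality yields
$$\Gamma_N(x)\le\frac1{2\pi}\int_{2N\le|\omega|\le9N}|\mathcal Fg(\omega)|^2d\omega\le CN^{1-2\delta},\qquad x\in\mathbb R,$$
and Lemma 4.1 applies with $\nu=\delta$. $\square$

**Proof of Theorem 3.5.** *(i)* By the Sobolev embedding, $\mathcal H\subset\mathcal U$ and $|(g\star u)(x)|\le C\|u\|_{\mathcal H}$. Let $\Xi_x\in\mathcal H$ represent the form $u\mapsto(g\star u)(x)$, so that $\|\Xi_x\|_{\mathcal H}\le C$. Let $\ell^*\in\mathcal H$ represent $u\mapsto\int u\ell$. Then
$$J(\mu)=\sum_v\mu_v^2+\Big\|\sum_v\mu_v\Xi_{X_v}-\ell^*\Big\|_{\mathcal H}^2 .$$

We may assume $D_{2^j}<\infty$. Let $q$ solve (2.2), or its analogue for $\psi_{j,k}$, with the bound (4.2). Then $\mathbb E(q(X_1)\Xi_{X_1})=\ell^*$. Comparing $\hat\mu$ with the weights $\mu_v=q(X_v)/n$ gives
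$$\mathbb EJ(\hat\mu)\le\frac1n\|q\|_h^2\Big(1+\sup_x\|\Xi_x\|_{\mathcal H}^2\Big)\le\frac{C2^{2mj}D_{2^j}}n .$$
Conditionally on the design, the mean squared error of $\sum_v\hat\mu_vY_v$ is at most $\max(\sigma^2,M'^2)J(\hat\mu)$. We conclude as in Proposition 3.1.

*(ii)* Let $d$ be a coefficient of $f^{(m)}$ at level $j$, $\tilde d$ its median estimate and $\hat d$ the thresholded value. By the proof of (i) and Markov's inequality, each group estimate is within $\lambda_j$ of $d$ with probability at least $3/4$. Hoeffding's inequality gives
$$\mathbb P(|\tilde d-d|>\lambda_j)\le e^{-n_0/8}\le n^{-4}.$$

Suppose that $|\tilde d-d|\le\lambda_j$. If $|\tilde d|\ge2\lambda_j$, then $|\tilde d|\le2|d|\le n$ for large $n$, so the upper cutoff is inactive. It follows that $|\hat d-d|\le3\min(|d|,\lambda_j)$. There are at most $Cn$ coefficients and $|\hat d|\le n$, so the exceptional events contribute at most $C/n$ to the MISE.

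With $s_*=s+\min(0,1/2-1/p)$, the MISE is thus at most
$$C\sum_{j,k}\min(d_{j,k}^2,\lambda_j^2)+C\frac{\ln n}n+Cn^{-2s_*}.$$
The last two terms are small enough, because $s_*=s$ if $p\ge2$ and $s_*>1/2$ if $p<2$.

Split the sum at $2^{j_*}\asymp(n/\ln n)^{1/(2s+2m+2\nu+1)}$. The levels $j\le j_*$ contribute at most $C2^{j_*}\lambda_{j_*}^2\le C2^{-2j_*s}$. If $p\ge2$, so do the other levels. If $p<2$, they contribute at most
$$\sum_{j>j_*}\lambda_j^{2-p}\sum_k|d_{j,k}|^p\le C\sum_{j>j_*}\lambda_j^{2-p}2^{-j(ps+p/2-1)}\le C2^{-2j_*s},$$
since the series decreases geometrically when $ps>2m+2\nu+1$. $\square$

## Appendix

The first lemma is the tapering device of spatial statistics (Furrer *et al.*, 2006).

**Lemma A.1.** *For $\alpha>0$ and $N\ge1$, there is a real even function $w_{\alpha,N}$, supported in $[-1/N,1/N]$, such that $\|w_{\alpha,N}\|_1\le C$ and $\mathcal Fw_{\alpha,N}(\omega)\asymp\langle\omega/N\rangle^{-\alpha}$. The constants depend only on $\alpha$.*

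**Proof.** Let $w=\mathcal B_\alpha\cdot(\eta\star\eta)$. Then $2\pi\mathcal Fw=\langle\cdot\rangle^{-\alpha}\star(\mathcal F\eta)^2$, and $(\mathcal F\eta)^2$ is a nonzero nonnegative Schwartz function. Peetre's inequality gives $\mathcal Fw\asymp\langle\omega\rangle^{-\alpha}$. Take $w_{\alpha,N}=Nw(N\cdot)$. $\square$

The second lemma rests on the classical fact that a quadratic phase has nearly flat Fourier coefficients (see Kahane, 1970).

**Lemma A.2.** *For $R\ge1$, there is a smooth, odd, $2\pi$-periodic real function $\theta_R$ with the following property. For every integer $l\ne0$, the coefficients in $e^{il\theta_R(\omega)}=\sum_{k\in\mathbb Z}e_{l,k}e^{-ik\omega}$ satisfy*
$$|e_{l,k}|\le C_A|l|^AR^{-1/2}\langle k/R\rangle^{-A}$$
*for every integer $A\ge1$, where $C_A$ depends only on $A$.*

**Proof.** Let $\theta$ be the $2\pi$-periodic $\mathcal C^1$ function equal to $\omega(\pi-|\omega|)$ on $[-\pi,\pi]$. Put $\theta_R=R\,\big(\theta\star R\eta(R\cdot)\big)$. Then $|\theta_R'|\le\pi R$, and $|\theta_R^{(q)}|\le C_qR^{q-1}$ for $q\ge2$. Moreover $|\theta_R''|=2R$ at distance at least $1/R$ from $\pi\mathbb Z$. We have $2\pi e_{l,k}=\int_{-\pi}^\pi e^{i\Phi}$, where $\Phi(\omega)=l\theta_R(\omega)+k\omega$.

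Van der Corput's lemma states that $|\int_Ie^{i\Phi}|\le8\Lambda^{-1/2}$ if $|\Phi''|\ge\Lambda$ on the interval $I$ (Stein, 1993, Chapter VIII, Proposition 2). Apply it on $[1/R,\pi-1/R]$ and on its reflection. The rest of the period has length $4/R$, so $|e_{l,k}|\le CR^{-1/2}$. This proves the claim for $|k|\le2\pi|l|R$.

If $|k|>2\pi|l|R$, then $|\Phi'|\ge|k|/2$. Integrate by parts $A$ times; there are no boundary terms, by periodicity. The integrand becomes a finite linear combination of terms
$$e^{i\Phi}\,\frac{\Phi^{(q_1)}\cdots\Phi^{(q_t)}}{(\Phi')^{A+t}},\qquad t\ge1,\quad q_1,\dots,q_t\ge2,\quad q_1+\dots+q_t=A+t.$$
Each of them is bounded by $C|l|^tR^A|k|^{-A-t}\le CR^{-1}(R/|k|)^A$. This proves the claim for the remaining $k$. $\square$
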